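\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm,enumitem}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\e}{\mathbb{E}}
\newcommand{\hs}{\mathbb{H}}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\kl}{\textnormal{KL}}
\newcommand{\conv}{\textnormal{conv}}
\newcommand{\mrd}{\mathrm{d}}
\newcommand{\indic}{\bm{1}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cx}{\mathcal{X}}
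\newcommand{\cy}{\mathcal{Y}}
\newcommand{\cz}{\mathcal{Z}}

\title{The largest possible gain from adaptive design\\ in experiments with noisy outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare an arbitrary experimental design on $N$ i.i.d.\ subjects with a simple randomized trial.
The design may inspect all covariates in advance, and may use earlier outcomes to choose both the next subject and the next treatment.
First, we show that a variance bound for one subject extends to every design.
If one trial observation gives an unbiased linear substitute for that subject's outcome under any treatment, with conditional variance inflated by at most $c\geq1$, then every bounded estimator under every design has a counterpart in a trial of size $\lceil cN\rceil$ with the same mean and no larger variance.
For binary outcomes whose probabilities are bounded away from 0 and 1 and linear in $r$ treatment features, $c$ is of order $r$, however many treatments there are and however the coefficients depend on the covariates.
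For $k$ additive factors our constant is asymptotically sharp, while simulating the design from a trial takes a number of subjects exponential in $k$.
Then we replace linearity by an arbitrary equicontinuous class of response curves.
The trial size needed to match all designs under truncated squared error, up to a constant factor and a small additive term in the risk, is of order $N$ times an effective dimension of the class at a resolution of order $N^{-1/2}$.
It is of order $N\log N$ for logistic dose response with bounded coefficients.
Under a covering condition, there is a problem in which two batches realize a gain of this order over every design that ignores outcomes.
Our estimators are theoretical benchmarks and take exponential time in general.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A well designed experiment can match the precision of a larger one that assigns treatment by independent coin flips.
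The classical example is the allocation of \citet{neyman1934}, which in a comparison of two means is worth at most a doubling of the sample size.
\citet{hahn2011adaptive} and \citet{li2023double} learn a covariate-dependent version of this allocation from early batches of subjects.
The latter authors take a simple randomized controlled trial (RCT) as their baseline, and in their examples the asymptotic gain over it is below 15\%.

Such calculations concern particular estimands in a regime where nuisance functions can be learned.
They leave open how much design could achieve elsewhere.
Covariates may be too rich for any regression to be consistent, and the estimand may be a function, a nonsmooth functional, or the answer to a test.
The investigator may also have more freedom than a choice of propensity score.
She can match on covariates, choose among doses or factor combinations, and decide whom to enroll next after seeing outcomes.
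We ask how large a simple RCT must be to compete with \emph{every} design on $N$ subjects, for \emph{every} estimand.

Section~\ref{sec:setup} defines the designs and the comparison.
In Section~\ref{sec:transfer} we reduce the question to a calculation for one subject.
Suppose that a trial observation gives an unbiased linear substitute for the outcome under any treatment, at the cost of a factor $c\geq1$ in conditional variance.
Theorem~\ref{thm:transfer} then converts any bounded estimator under any design into an estimator for a trial of size $\lceil cN\rceil$, with the same bias and no larger variance.
There is no remainder term.
The substitutes that we construct require noisy outcomes.
For binary outcomes this means success probabilities bounded away from 0 and 1.
If those probabilities are additive in $k$ two-level factors, then $c$ grows linearly in $k$ although there are $2^k$ treatments, and we find its exact leading constant.

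Section~\ref{sec:dimension} treats noisy binary outcomes with an arbitrary equicontinuous class of response curves.
We give upper and lower bounds on the required trial size, both of the form $N$ times an effective dimension of the class.
The upper bound holds for all designs and all Hilbert space valued estimands under truncated squared error, at the cost of a factor 7 and a small additive term in the risk.
The lower bound already holds for the design that gives everyone the same treatment and reports the sample mean.
So in the worst case over problems, and up to constants, balancing and adaptivity cannot gain more than concentrating the sample on one treatment does.
Under a covering condition, we also exhibit a problem in which two batches obtain this gain over all designs that ignore outcomes.

\subsection{Related work}\label{sec:related}

The closest bounds for general designs are semiparametric.
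\citet{armstrong2022asymptotic} proves a local asymptotic minimax bound for designs that use all covariates and past outcomes.
\citet{li2026semiparametric} prove a Cram\'er--Rao bound at the average propensity score for locally unbiased estimators.
Both results are for finitely many treatments and differentiable estimands, and they compare a design with a bound that a trial of the same size may be far from attaining.
That distance is where covariate balancing is valuable \citep{harshaw2024balancing}, and \citet{cytrynbaum2026limits} shows that designs aiming at the bound themselves face a curse of dimensionality.
We instead compare a design with what a trial actually attains.
Nonasymptotic limits on adaptive sampling are also known for particular regression problems \citep{castro2005faster,arias2013fundamental}.
We are not aware of an earlier bound that covers all designs and estimands and depends on the dimension of the response model rather than on the number of treatments.

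Another approach is to simulate the design from the trial.
With $K$ treatments, the replay method of \citet{li2011unbiased} does this for designs that meet their subjects one at a time.
It uses $K$ trial subjects per simulated subject on average, and needs no noise condition.
\citet{sabato2016interactive} study the related problem of emulating, on a stream, an algorithm that sees its whole pool in advance.
Proposition~\ref{prop:simulation} shows that no simulation argument can give our results for structured treatments.

Our single subject substitutes are versions of augmented inverse propensity weighting (AIPW; \citealp{robins1994estimation}) and of the pseudoinverse estimator of \citet{swaminathan2017off}.
We randomize according to the design of \citet{kiefer1960equivalence}, and average as in \citet{hoeffding1948class}.
Averages of products of unbiased single sample reconstructions also appear in quantum tomography \citep{huang2020predicting}.
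Our ordering of experiments is related to the less noisy ordering of channels, whose tensorization and $\chi^2$ characterization are discussed by \citet{polyanskiy2017strong} and \citet{makur2018comparison}.
The step that we add shows that averaging exactly offsets the product of $N$ variance inflations, under any adaptive rule and without repeated covariate values.
Section~\ref{sec:dimension} uses the duality between linear estimation and two-point testing \citep{donoho1994statistical,polyanskiy2019dualizing}, and its lower bound uses unstructured covariates in the manner of \citet{robins1997toward}.

\section{Setup and notation}\label{sec:setup}

Covariates, treatments and outcomes take values in standard Borel spaces $\cx$, $\cz$ and $\cy$.
A \emph{population} $P$ consists of a covariate distribution $P^X$ and a Markov kernel $P_{x,z}$, the law of the potential outcome $Y(z)$ given $X=x$.
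A \emph{model} $\cp$ is a set of populations.
Estimands $\theta(P)$ and estimators take values in a separable Hilbert space $\hs$, so they may be numbers, vectors or square integrable functions.
For a random element $A$ of $\hs$ we write $\Var(A)=\e\|A-\e A\|^2$.

\begin{definition}[Design]\label{def:design}
A \textbf{design of size $N$} observes i.i.d.\ covariates $X_{1:N}=(X_1,\ldots,X_N)$ from $P^X$ and an independent uniform seed $U$.
At step $j=1,\ldots,N$ it chooses a subject $I_j\notin\{I_1,\ldots,I_{j-1}\}$ and a treatment $Z_j$, as measurable functions of $(X_{1:N},U,Y_1,\ldots,Y_{j-1})$.
It then observes an outcome $Y_j$ whose conditional law given the past is $P_{X_{I_j},Z_j}$.
The design is \textbf{outcome-free} if its choices depend only on $(X_{1:N},U)$.
An \textbf{estimator} under the design is a measurable function $\hat\theta$ of $(X_{1:N},U,Y_{1:N})$.
\end{definition}

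Definition~\ref{def:design} includes matching, rerandomization, bandit algorithms, and the batch adaptive experiments of \citet{li2023double} with stationary batches and any treatment budgets.
It also includes designs that select each batch from a known cohort.

A \emph{simple RCT} of size $M$ with randomization distribution $\pi$ consists of $M$ i.i.d.\ copies of $W=(X,Z,Y)$.
Here $X\sim P^X$ and $Z\sim\pi$ are independent, and $Y\sim P_{X,Z}$ given $(X,Z)$.
Estimators computed from a trial may use independent randomization.

\begin{definition}[Domination]\label{def:domination}
A trial \textbf{dominates} a design over $\cp$ if, for every bounded estimator $\hat\theta$ under the design, there is a single estimator $\tilde\theta$ computed from the trial with
\[
\e_P[\tilde\theta]=\e_P[\hat\theta]\quad\text{and}\quad\Var_P(\tilde\theta)\leq\Var_P(\hat\theta),\qquad\forall P\in\cp .
\]
\end{definition}

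If an estimand has bounded range, projecting an estimator onto a ball containing that range cannot increase its error.
Domination therefore orders the minimax and Bayes mean squared errors for every bounded estimand, over every submodel of $\cp$.
In particular, any lower bound on these risks for the trial applies to the design.

\begin{remark}
Domination also orders information.
Let $\mu$ and $\nu$ be the marginal laws of the data under two priors on $\cp$.
The divergence $\chi^2(\nu\,\|\,\mu)$ is the supremum of $(\e_\nu b-\e_\mu b)^2/\Var_\mu(b)$ over bounded real statistics $b$, so it is at least as large for the trial as for the design.
The same holds for $\kl(\nu\,\|\,\mu)=\int_0^1 s^{-1}\chi^2(\nu\,\|\,(1-s)\nu+s\mu)\,\mrd s$, and hence for the expected information gain about any estimand under any prior.
\end{remark}

Whenever outcomes are binary we code them as $\pm1$ and write $g(x,z)=\e[Y(z)\mid X=x]$.
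We call $g(x,\cdot)$ the \emph{response curve} at $x$.
For a function $d$ on $\cz$, $\|d\|_\infty$ is its supremum norm and $\|d\|_\pi$ is its norm in $L^2(\pi)$.

\section{Transferring an estimator from a design to a trial}\label{sec:transfer}

\subsection{The transferred estimator}

Our condition involves only one subject.
We state it for a general observation $W$ and a target population $Q$.
In the simplest applications $W$ comes from a simple RCT on $P$, and $Q=P$.

\begin{definition}[Surrogate]\label{def:surrogate}
Let $W=(X,V)$ be a random element of a standard Borel space, let $Q$ be a population for which $Q^X$ is the law of $X$, and let $c\geq1$.
Let $\Lambda_z(\cdot\mid w)$ be signed measures on $\cy$, measurable in $(z,w)$ and with uniformly bounded total variation.
Write $\Lambda_zb(w)=\int b(y)\Lambda_z(\mrd y\mid w)$.
We call $\Lambda$ a \textbf{$c$-surrogate} for $Q$ if
\begin{equation}\label{eq:surrogate}
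\e[\Lambda_zb(W)\mid X=x]=\int b\,\mrd Q_{x,z}
\quad\text{and}\quad
\Var(\Lambda_zb(W)\mid X=x)\leq c\,\Var_{Q_{x,z}}(b)
\end{equation}
for all $x$ and $z$ and all bounded measurable real functions $b$.
\end{definition}

Given observations $w_1,\ldots,w_N$ with covariates $x_{1:N}$, we run the design on those covariates.
When it asks for the outcome of subject $i$ under treatment $z$, we integrate against $\Lambda_z(\cdot\mid w_i)$.
This gives
\begin{equation}\label{eq:kernel}
h(w_1,\ldots,w_N)=\int\!\cdots\!\int\hat\theta(x_{1:N},U,y_{1:N})\,\Lambda_{Z_N}(\mrd y_N\mid w_{I_N})\cdots\Lambda_{Z_1}(\mrd y_1\mid w_{I_1}),
\end{equation}
where $(I_j,Z_j)$ is the choice that the design makes from $(x_{1:N},U,y_1,\ldots,y_{j-1})$.
With $M\geq N$ i.i.d.\ observations we average over all ordered $N$-tuples of distinct indices, keeping one seed throughout:
\begin{equation}\label{eq:transferred}
\tilde\theta=\frac{(M-N)!}{M!}\sum_{i_1,\ldots,i_N\ \text{distinct}}h(W_{i_1},\ldots,W_{i_N}).
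\end{equation}
The construction uses only the design, $\hat\theta$ and $\Lambda$.

\begin{theorem}[Transfer]\label{thm:transfer}
Suppose that $\Lambda$ is a $c$-surrogate for $Q$ and that $M\geq cN$.
Then for every design of size $N$ and every bounded estimator $\hat\theta$, the estimator~\eqref{eq:transferred} satisfies
\[
\e[\tilde\theta]=\e_Q[\hat\theta]\quad\text{and}\quad\Var(\tilde\theta)\leq\Var_Q(\hat\theta).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:transfer}.
\end{proof}

The variance of $h$ itself can be exponentially large in $N$.
Informally, however, the part of $h$ that involves $j$ subjects jointly is inflated by at most $c^j$, and the averaging in~\eqref{eq:transferred} multiplies its variance by at most $(N/M)^j$.

\subsection{Finitely many treatments}

We first allow general outcomes.
We need a working model that is within bounded $\chi^2$ distance of the truth.
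It does not have to be consistent.

\begin{assumption}[Working model]\label{assump:working}
The set $\cz$ is finite.
There are a known Markov kernel $R_{x,z}$ and a constant $\chi<\infty$ such that $R_{x,z}\ll P_{x,z}$ and $\int(\mrd R_{x,z}/\mrd P_{x,z})^2\,\mrd P_{x,z}\leq\chi$ for all $P\in\cp$, $x\in\cx$ and $z\in\cz$.
\end{assumption}

For example, Gaussian outcomes with known variance $\sigma^2$ and means within $a\sigma$ of a known function have $\chi=\exp(a^2)$.
Outcomes in $[0,1]$ with conditional densities at least $a>0$ have $\chi=1/a$.

\begin{corollary}[General outcomes]\label{cor:finite}
Suppose that Assumption~\ref{assump:working} holds and that $\pi_{\min}=\min_z\pi(z)>0$.
A simple RCT of size $M\geq\{1+(\pi_{\min}^{-1}-1)\chi\}N$ dominates every design of size $N$ over $\cp$.
\end{corollary}
\begin{proof}
See Appendix~\ref{proof:corollaries}.
\end{proof}

For two treatments and a fair coin the factor is $1+\chi$, which approaches the Neyman factor of 2 as the working model improves.
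The factor approaches 1 if the design keeps its propensities near fixed functions $e_1,\ldots,e_T$, one for each batch.
The appropriate trial then uses the mixture propensity score of \citet{li2023double}.

\begin{corollary}[Mixture propensity score]\label{cor:mixture}
Let $\cz=\{0,1\}$ and suppose that Assumption~\ref{assump:working} holds.
Give each subject an independent batch label $t$, with known probabilities $\kappa_1,\ldots,\kappa_T$, which the design sees with the covariates.
Fix measurable functions $e_t:\cx\to(0,1)$ and $\delta\in[0,1)$.
Consider a design that treats each subject by a fresh coin flip, with an adaptively chosen probability $q$ satisfying
$|q-e_t(x)|\leq\delta\min\{e_t(x),1-e_t(x)\}$.
It is dominated over $\cp$ by $M\geq(\sqrt{1+\delta}+\delta\sqrt\chi)^2N$ i.i.d.\ observations with propensity score $e_0=\sum_t\kappa_te_t$.
\end{corollary}
\begin{proof}
See Appendix~\ref{proof:corollaries}.
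\end{proof}

\subsection{Linear response models}

When treatments have structure, their number can be replaced by a dimension.

\begin{assumption}[Linear response]\label{assump:linear}
Outcomes are binary and $\cz$ is a compact metric space.
For a known $r$-dimensional space $\cf$ of continuous functions on $\cz$ and some $\Delta\in(0,1)$, the model $\cp$ consists of all populations with $g(x,\cdot)\in\cf$ and $\|g(x,\cdot)\|_\infty\leq\Delta$ for every $x$.
\end{assumption}

\begin{example}[Additive factorial experiment]\label{ex:factorial}
Take $\cz=\{-1,1\}^k$ and $g(x,z)=\beta_0(x)+\sum_{j=1}^k\beta_j(x)z_j$, so that $r=k+1$.
Apart from the bound $\Delta$, the measurable functions $\beta_j$ are unrestricted.
\end{example}

\begin{corollary}[Dimension bounds the gain]\label{cor:linear}
Under Assumption~\ref{assump:linear} there is a distribution $\pi$, depending only on $\cf$, such that a simple RCT of size
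\[
M\geq\Bigl(1+\frac{r-1}{1-\Delta^2}\Bigr)N
\]
dominates every design of size $N$.
Conversely, a simple RCT with any $\pi$ that dominates every design of size $N$ has $M\geq rN$.
In Example~\ref{ex:factorial} it also has $M\geq kN/(1-\Delta^2+3\Delta^2/k)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{proof:corollaries}.
\end{proof}

In Example~\ref{ex:factorial} the smallest dominating trial thus has size $(1+o(1))kN/(1-\Delta^2)$ as $k\to\infty$, for each $\Delta$ and uniformly in $N$.
Such a trial cannot reproduce the data of the design, even approximately and even when $N=1$.

\begin{proposition}[Simulation is exponentially more costly]\label{prop:simulation}
In Example~\ref{ex:factorial}, fix any $\pi$ and any $M\leq\exp(k/8)/2$.
There are a finite covariate space and a treatment $z$ with the following property.
No randomized function of the simple RCT has a law within total variation distance $\Delta/5$ of the law of $(X,Y(z))$ for all $P\in\cp$.
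\end{proposition}
\begin{proof}
See Appendix~\ref{proof:simulation}.
\end{proof}

\section{General classes of response curves}\label{sec:dimension}

We now drop linearity.
The dependence of the response curve on the covariates remains unrestricted.

\begin{assumption}[Response class]\label{assump:class}
Outcomes are binary and $\cz$ is a compact metric space.
For some $\eta\in(0,1)$, $\cg$ is a known nonempty equicontinuous class of functions from $\cz$ to $[-1+\eta,1-\eta]$.
The model $\cp(\cg)$ consists of all populations with $g(x,\cdot)\in\cg$ for every $x$.
\end{assumption}

\begin{definition}[Effective dimension]\label{def:dimension}
Let $\cd=\conv(\cg)-\conv(\cg)$ be the set of differences of finite mixtures of curves in $\cg$.
For $\epsilon>0$ define
\[
r_\pi(\epsilon)=\sup\biggl\{\frac{\|d\|_\infty^2}{\|d\|_\pi^2}\Bigm| d\in\cd,\ \|d\|_\infty>\epsilon\biggr\}
\quad\text{and}\quad
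r_*(\epsilon)=\inf_\pi r_\pi(\epsilon),
\]
where an empty supremum is 0 and a ratio with zero denominator is $\infty$.
\end{definition}

The convex hull enters because a population can mix different curves across covariate values.
We measure error at a scale $\ell>0$ by the truncated loss
$L_\ell(a,b)=\min\{1,\|a-b\|^2/\ell^2\}$.
A small risk under $L_\ell$ means that the error is below $\ell$ with high probability, so this loss captures rates of convergence as well as tests.

\subsection{Upper and lower bounds}

\begin{theorem}[A trial that competes with every design]\label{thm:upper}
Suppose that Assumption~\ref{assump:class} holds, let $\alpha\in(0,1]$, and let
\begin{equation}\label{eq:upper_size}
M\geq N\max\biggl\{1,\ \frac8\eta\,r_\pi\Bigl(\frac{\alpha\eta}{4\sqrt N}\Bigr)\biggr\}.
\end{equation}
For every design of size $N$, every estimator $\hat\theta$ and every $\ell>0$, there is an estimator $\tilde\theta$ computed from the simple RCT with distribution $\pi$ and size $M$ such that
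\begin{equation}\label{eq:risk_transfer}
\e_P[L_\ell(\tilde\theta,\theta)]\leq7\,\e_P[L_\ell(\hat\theta,\theta)]+4\alpha,\qquad\forall P\in\cp(\cg),\ \theta\in\hs .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:upper}.
\end{proof}

The next theorem shows that the same quantity is necessary.
Its second part allows the competitor to be any outcome-free design, chosen with knowledge of the problem.

\begin{theorem}[The effective dimension is necessary]\label{thm:lower}
Suppose that Assumption~\ref{assump:class} holds, let $\alpha\in(0,1/40]$, and put $\ell=(\alpha N)^{-1/2}$.
Risks below are worst-case risks under $L_\ell$.
\begin{enumerate}[label=(\alph*)]
\item Let $M<\alpha\eta Nr_\pi(4\ell)/64$.
There are a finite covariate space and a treatment $z$ such that every estimator of $\e[Y(z)]$ from the simple RCT with distribution $\pi$ and size $M$ has risk at least $0.3$ over $\cp(\cg)$.
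The mean outcome of $N$ subjects given treatment $z$ has risk at most $\alpha$.
In particular, \eqref{eq:risk_transfer} fails.
\item Let $M<\alpha\eta Nr_*(4\ell)/64$.
Let $B\geq1$ be an integer such that some list of $2^B$ treatments contains, for each $z\in\cz$, a point $z'$ with $\sup_{g\in\cg}|g(z)-g(z')|\leq\ell/2$.
Let $\gamma>0$ be the supremum distance between two members of $\cg$, and assume that
\begin{equation}\label{eq:covering}
N\geq24B\gamma^{-2}\log(B/\alpha).
\end{equation}
There are a finite covariate space, a submodel of $\cp(\cg)$ and a real estimand for which a design with two batches of size $N$ has risk at most $3\alpha$, while every estimator under every outcome-free design of size $M$ has risk at least $0.3$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:lower}.
\end{proof}

For fixed $\alpha$ and $\eta$, both theorems evaluate the effective dimension at a constant multiple of $N^{-1/2}$.
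They therefore match up to a constant factor whenever halving $\epsilon$ changes $r_*(\epsilon)$ by a bounded factor.

\subsection{Examples}

\begin{proposition}[Effective dimensions]\label{prop:examples}
As $\epsilon\downarrow0$ the following hold, with implied constants depending only on the class.
\begin{enumerate}[label=(\alph*)]
\item (Linear) For the curves of Assumption~\ref{assump:linear}, $r_*(\epsilon)=r$ once $\epsilon<2\Delta$.
\item (Logistic) For $\cg=\{z\mapsto\tanh(a+bz)\mid |a|,|b|\leq b_0\}$ on $[-1,1]$, where $b_0>0$, we have $r_*(\epsilon)\asymp\log(1/\epsilon)$.
\item (H\"older) For the class of functions on $[0,1]^p$ with $\|g\|_\infty\leq1-\eta$ and $|g(z)-g(z')|\leq\|z-z'\|_\infty^s$, where $0<s\leq1$, we have $r_*(\epsilon)\asymp\epsilon^{-p/s}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:examples}.
\end{proof}

For fixed $\alpha\leq1/40$, the smallest trial satisfying~\eqref{eq:risk_transfer} on all covariate spaces thus has size of order
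\[
rN,\qquad N\log N,\qquad N^{1+p/(2s)},
\]
respectively.
In each case we can take $B=O(\log N)$, so~\eqref{eq:covering} holds for large $N$.
The logistic class has only two parameters, yet the possible gain is unbounded.
Mixtures of logistic curves can have narrow peaks, and a design can aim at a peak.

\section{Discussion}\label{sec:discussion}

For noisy binary outcomes, the largest gain from design is governed by how the response varies with the treatment.
The complexity of the covariates, the estimand and the assignment rule does not raise this ceiling.
With a fixed finite set of treatments under Assumption~\ref{assump:working}, or a fixed linear response model, no design improves a polynomial minimax rate in mean squared error for a bounded estimand.

These results have several limitations.
The lower bounds are worst cases over problems, and a particular problem may offer a much smaller gain.
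The estimator~\eqref{eq:transferred} is a sum of exponentially many terms, so a design can still be valuable by making a good estimator easy to compute.
Our estimands are features of the population rather than of the enrolled sample.
For continuous outcomes we have constructed surrogates only when there are finitely many treatments.
Finally, our constants diverge as the outcomes become deterministic.
Corollary~\ref{cor:linear} shows that the factor $(1-\Delta^2)^{-1}$ is needed in large factorial experiments.
We do not know whether, with two treatments and no noise condition, a constant factor suffices for all the designs of Definition~\ref{def:design}.

\appendix

\section{Technical lemmas}\label{app:lemmas}

The first lemma is a form of the variance formula of \citet{hoeffding1948class}.

\begin{lemma}\label{lemma:averaging}
Let $W_1,\ldots,W_M$ be i.i.d., let $h$ be a bounded measurable $\hs$-valued function of $N\leq M$ observations, and let $\bar h$ be its average over ordered $N$-tuples of distinct observations.
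Let $E_i$ be the operator that integrates out the $i$th argument, and put $T_i=E_i+\rho(1-E_i)$, where $\rho^2\geq N/M$.
Then $\e\|\bar h\|^2\leq\e\|T_1\cdots T_Nh\|^2$.
\end{lemma}
\begin{proof}
Symmetrizing $h$ does not change $\bar h$.
Symmetrization commutes with $T_1\cdots T_N$ and is an average of isometries of $L^2$, so it does not increase the right-hand side.
We may therefore take $h$ to be symmetric.
For $A\subseteq\{1,\ldots,N\}$ of size $j$, the function $\prod_{i\in A}(1-E_i)\prod_{i\notin A}E_i\,h$ then equals $h_j(W_A)$, where $h_j$ is symmetric and integrates to zero in each argument.
These functions sum to $h$, and those belonging to different sets are orthogonal.
Hence
\[
\e\|T_1\cdots T_Nh\|^2=\sum_{j=0}^N\rho^{2j}\binom Nj\e\|h_j\|^2 .
\]
Each $j$-subset $A$ of $\{1,\ldots,M\}$ contributes $h_j(W_A)$ to $\bar h$ with weight $\binom Nj/\binom Mj$, so
\[
\e\|\bar h\|^2=\sum_{j=0}^N\binom Nj^2\binom Mj^{-1}\e\|h_j\|^2 .
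\]
The result follows from $\binom Nj/\binom Mj\leq(N/M)^j$.
\end{proof}

\begin{lemma}[\citealp{kiefer1960equivalence}]\label{lemma:kw}
Let $\cf$ be an $n$-dimensional space of continuous functions on a compact metric space $\cz$, with basis $f=(f_1,\ldots,f_n)^\top$, and let $\Sigma_\pi=\int ff^\top\mrd\pi$.
\begin{enumerate}[label=(\alph*)]
\item For some $\pi$, the matrix $\Sigma_\pi$ is invertible and $f(z)^\top\Sigma_\pi^{-1}f(z)\leq n$ for all $z$.
\item For every $\pi$, some nonzero $d\in\cf$ has $\|d\|_\infty^2\geq n\|d\|_\pi^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the cited equivalence theorem.
Part (b) is immediate if $\Sigma_\pi$ is singular.
Otherwise $f^\top\Sigma_\pi^{-1}f$ has $\pi$-mean $n$, so it is at least $n$ at some $z$.
The function $d=f(z)^\top\Sigma_\pi^{-1}f(\cdot)$ then has $d(z)=\|d\|_\pi^2\geq n$.
\end{proof}

\begin{lemma}\label{lemma:weights}
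Suppose that Assumption~\ref{assump:class} holds and that $r=r_\pi(\epsilon)<\infty$.
There is a bounded measurable function $(z,z')\mapsto\omega_z(z')$ such that, for all $z\in\cz$ and $d\in\cd$,
\[
\|\omega_z\|_\pi^2\leq r\quad\text{and}\quad\Bigl|d(z)-\int\omega_zd\,\mrd\pi\Bigr|\leq2\epsilon .
\]
\end{lemma}
\begin{proof}
Fix $z$.
By Definition~\ref{def:dimension}, $d(z)-\sqrt r\|d\|_\pi\leq\epsilon$ for every $d\in\cd$.
The ball of radius $\sqrt r$ in $L^2(\pi)$ is convex and weakly compact, and $\cd$ is convex.
The expression $d(z)-\int\omega d\,\mrd\pi$ is affine in each of $\omega$ and $d$, and weakly continuous in $\omega$.
The minimax theorem of \citet{fan1953minimax} therefore gives
\[
\min_{\|\omega\|_\pi\leq\sqrt r}\ \sup_{d\in\cd}\Bigl\{d(z)-\int\omega d\,\mrd\pi\Bigr\}=\sup_{d\in\cd}\bigl\{d(z)-\sqrt r\|d\|_\pi\bigr\}\leq\epsilon .
\]
Since $\cd=-\cd$, a minimizer has absolute error at most $\epsilon$.
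Truncating it at a high enough level does not increase its norm, and adds at most $\epsilon/2$ to the error because $\|d\|_\pi\leq2$.
By compactness and equicontinuity, $\cz$ has a finite Borel partition such that every $d\in\cd$ varies by at most $\epsilon/2$ on each cell.
On each cell, use the truncated minimizer belonging to one of its points.
\end{proof}

We also use the following bound.
If two laws on $\{-1,1\}$ have means $a$ and $b$, then bounding the Kullback--Leibler divergence of the first from the second by the $\chi^2$ divergence gives
\begin{equation}\label{eq:binary_kl}
\kl\leq\frac{(a-b)^2}{1-b^2}\leq\frac{(a-b)^2}{1-|b|}.
\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:transfer}: transfer}\label{proof:transfer}

It suffices to prove that $\e[\tilde\theta]=\e_Q[\hat\theta]$ and $\e\|\tilde\theta\|^2\leq\e_Q\|\hat\theta\|^2$.
Both statements can be integrated over the seed, so we fix $U$.

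Let $\rho=c^{-1/2}$, and define $E_i$ and $T_i$ as in Lemma~\ref{lemma:averaging}.
Let $C_i$ integrate out $V_i$ conditionally on $X_i$, and put $S_i=C_i+\rho(1-C_i)$.
The operators $E_i$, $C_i-E_i$ and $1-C_i$ are mutually orthogonal projections of $L^2$ that sum to the identity.
On their ranges, $T_i$ multiplies by $1,\rho,\rho$ and $S_i$ multiplies by $1,1,\rho$.
Operators with different indices commute, and $N/M\leq\rho^2\leq1$.
Lemma~\ref{lemma:averaging} therefore gives
\begin{equation}\label{eq:reduce}
\e\|\tilde\theta\|^2\leq\e\|T_1\cdots T_Nh\|^2\leq\e\|S_1\cdots S_Nh\|^2 .
\end{equation}

Now fix $X_{1:N}=x_{1:N}$ as well, and let all expectations be conditional on it.
The variables $V_1,\ldots,V_N$ remain independent, and the $S_i$ act only on them.
For $A\subseteq\{1,\ldots,N\}$, a \emph{rule on $A$} enrolls each subject of $A$ once, choosing subjects and treatments from the earlier outcomes.
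Given such a rule and a bounded $\hs$-valued function $\phi$ of its outcomes, let $h_\phi(w_A)$ be the iterated integral formed as in~\eqref{eq:kernel}.
We claim that
\begin{equation}\label{eq:induction}
\e[h_\phi]=\e_Q[\phi]\quad\text{and}\quad\e\Bigl\|\prod_{j\in A}S_j\,h_\phi\Bigr\|^2\leq\e_Q\|\phi\|^2 .
\end{equation}

We use induction on $|A|$, the case $A=\emptyset$ being trivial.
The first choice $(i,z)$ of the rule is nonrandom.
If the first outcome is $y$, what remains is a rule on $A'=A\setminus\{i\}$ together with a function $\phi^y$ of its outcomes.
Write $h^y(w_{A'})$ for the corresponding iterated integral, so that
\[
h_\phi(w_A)=\int h^y(w_{A'})\,\Lambda_z(\mrd y\mid w_i).
\]
By independence, the first part of~\eqref{eq:surrogate} and the induction hypothesis,
\[
\e[h_\phi]=\int\e[h^y]\,Q_{x_i,z}(\mrd y)=\int\e_Q[\phi^y]\,Q_{x_i,z}(\mrd y)=\e_Q[\phi].
\]

Next fix $w_{A'}$ and set $b(y)=(\prod_{j\in A'}S_j\,h^y)(w_{A'})$.
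This is a bounded function of $y$.
By Fubini's theorem, $\prod_{j\in A}S_j\,h_\phi=S_i\Lambda_zb$ as a function of $w_i$.
Condition~\eqref{eq:surrogate} extends to $\hs$-valued $b$ by summing over an orthonormal basis.
Taking expectations over $W_i$ alone, we get
\[
\e\|S_i\Lambda_zb\|^2=\|\e[\Lambda_zb]\|^2+\rho^2\Var(\Lambda_zb)
\leq\Bigl\|\int b\,\mrd Q_{x_i,z}\Bigr\|^2+\Var_{Q_{x_i,z}}(b)=\int\|b\|^2\,\mrd Q_{x_i,z}.
\]
Integrating over $w_{A'}$ and applying the induction hypothesis for each $y$ gives
\[
\e\Bigl\|\prod_{j\in A}S_j\,h_\phi\Bigr\|^2\leq\int\e_Q\|\phi^y\|^2\,Q_{x_i,z}(\mrd y)=\e_Q\|\phi\|^2 .
\]
This proves~\eqref{eq:induction}.
The order in which the rest of $A$ is enrolled may depend on $y$, since the hypothesis is applied to each $y$ separately.

Finally, take $A=\{1,\ldots,N\}$ and $\phi=\hat\theta(x_{1:N},U,\cdot)$, and integrate~\eqref{eq:induction} over the covariates.
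Together with $\e[\tilde\theta]=\e[h]$ and~\eqref{eq:reduce}, this proves the theorem. \qed

\subsection{Proofs of Corollaries~\ref{cor:finite}, \ref{cor:mixture} and~\ref{cor:linear}}\label{proof:corollaries}

For each domination claim we give one $\Lambda$ that is a surrogate under every $P\in\cp$, and apply Theorem~\ref{thm:transfer}.
Means and variances are conditional on the covariates, and we write $Rb=\int b\,\mrd R$ for a measure $R$.

\paragraph{Corollary~\ref{cor:finite}.}
Use the AIPW measure
\[
\Lambda_z(\cdot\mid W)=R_{X,z}+\frac{\indic(Z=z)}{\pi(z)}(\delta_Y-R_{X,z}),
\]
where $\delta_Y$ is a point mass.
Then $\Lambda_zb$ has mean $P_{x,z}b$ and variance
\[
\pi(z)^{-1}\Var_{P_{x,z}}(b)+(\pi(z)^{-1}-1)(R_{x,z}b-P_{x,z}b)^2 .
\]
The difference $R_{x,z}b-P_{x,z}b$ is the covariance of $b$ and $\mrd R_{x,z}/\mrd P_{x,z}$ under $P_{x,z}$.
Its square is thus at most $(\chi-1)\Var_{P_{x,z}}(b)$.
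So~\eqref{eq:surrogate} holds with $Q=P$ and $c=1+(\pi_{\min}^{-1}-1)\chi$. \qed

\paragraph{Corollary~\ref{cor:mixture}.}
Attach to each trial observation a label $t$, drawn with probability proportional to $\kappa_te_t(X)^Z(1-e_t(X))^{1-Z}$.
By Bayes' rule, $t$ is then independent of $X$ with probabilities $\kappa_t$, and $\Pr(Z=1\mid X,t)=e_t(X)$.
We apply Theorem~\ref{thm:transfer} with covariate $(X,t)$ and outcome $(Z,Y)$.
The role of the treatment is played by the number $a\in[-1,1]$ for which $q=e_t(x)+a\delta\min\{e_t(x),1-e_t(x)\}$.

Fix $(x,t,a)$.
Let $Q$ and $R$ be the laws of $(Z,Y)$ when $Z$ is Bernoulli with mean $q$ and $Y$ is drawn from $P_{x,Z}$ and $R_{x,Z}$, respectively.
Put $\omega(1)=q/e_t(x)$ and $\omega(0)=(1-q)/(1-e_t(x))$, so that $|\omega-1|\leq\delta$ and $\e[\omega(Z)]=1$.
Define
\[
\Lambda_ab=\omega(Z)b(Z,Y)+(1-\omega(Z))Rb .
\]
This has mean $Qb$.
Since $\Lambda_a$ has total mass one, we may assume $Qb=0$ when bounding the variance.
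The first term then has second moment $Q(\omega b^2)\leq(1+\delta)Qb^2$.
The second is at most $\delta(\chi Qb^2)^{1/2}$ in absolute value, by the Cauchy--Schwarz inequality.
Minkowski's inequality gives~\eqref{eq:surrogate} with $c=(\sqrt{1+\delta}+\delta\sqrt\chi)^2$. \qed

\paragraph{Corollary~\ref{cor:linear}.}
Every function on $\{-1,1\}$ is affine.
So if $A_z(W)$ is a bounded statistic with conditional mean $m(x,z)\in(-1,1)$, then
\begin{equation}\label{eq:binary_surrogate}
\Lambda_z(\{y\}\mid W)=\frac{1+yA_z(W)}2
\end{equation}
is a $c$-surrogate for the population with response curves $m(x,\cdot)$, provided that $\Var(A_z)\leq c(1-m(x,z)^2)$ for all $x$ and $z$.
Take $\pi$ from Lemma~\ref{lemma:kw}(a) and $A_z(W)=f(z)^\top\Sigma_\pi^{-1}f(Z)Y$.
Its mean is $g(x,z)$ and its second moment is $f(z)^\top\Sigma_\pi^{-1}f(z)\leq r$.
The first claim follows from $(r-g^2)/(1-g^2)\leq1+(r-1)/(1-\Delta^2)$.

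For the converse, let $d\in\cf$ satisfy $\|d\|_\infty=d(z)=1$.
Consider the submodel with a fixed covariate distribution and $g(x,\cdot)=bd$ for $|b|<\Delta$.
The mean outcome of $N$ subjects given treatment $z$ is unbiased for $b$, with variance $(1-b^2)/N$.
One trial observation has Fisher information $\int d^2/(1-b^2d^2)\,\mrd\pi$ for $b$.
Domination and the Cram\'er--Rao inequality give
\[
\frac NM\leq(1-b^2)\int\frac{d^2}{1-b^2d^2}\,\mrd\pi\leq(1-b^2)\int d^2\,\mrd\pi+b^2\int d^4\,\mrd\pi .
\]
Taking $b=0$ and a multiple of the function in Lemma~\ref{lemma:kw}(b) gives $M\geq rN$.
In Example~\ref{ex:factorial}, take $d(z')=z^\top z'/k$ and average the display over a uniform $z\in\{-1,1\}^k$.
This gives $N/M\leq(1-b^2)/k+3b^2/k^2$, and we let $b\uparrow\Delta$. \qed

\subsection{Proof of Proposition~\ref{prop:simulation}: the cost of simulation}\label{proof:simulation}

Let $Z_1,\ldots,Z_M$ be the treatments in the trial.
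Given these, and for a uniformly random $z$, each $z^\top Z_i/k$ is sub-Gaussian with variance proxy $1/k$.
So some fixed $z$ satisfies
\[
\e\Bigl[\max_i|z^\top Z_i|/k\Bigr]\leq\sqrt{2\log(2M)/k}\leq1/2 .
\]
Let $X$ be uniform on $\{1,\ldots,n\}$, where $n>10M^2/\Delta$.
Draw independent uniform signs $\xi_1,\ldots,\xi_n$, and set $g(x,z')=\xi_x\Delta z^\top z'/k$.
For every choice of signs, $\e[Y(z)\xi_X]=\Delta$.
An output $(X^*,Y^*)$ within total variation distance $\Delta/5$ would therefore have $\e[Y^*\xi_{X^*}]\geq3\Delta/5$.

With probability at least $1-M^2/n$, the covariates in the trial are distinct.
On that event the posterior mean of $\xi_{X_i}$ is $\Delta Y_iz^\top Z_i/k$, and the posterior mean of every other sign is 0.
Since the output is conditionally independent of the signs given the trial, $\e[Y^*\xi_{X^*}]\leq\Delta/2+M^2/n<3\Delta/5$.
This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:upper}: upper bound}\label{proof:upper}

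We construct a surrogate for a population $Q$ close to $P$, and apply Theorem~\ref{thm:transfer} to a bounded transformation of $\hat\theta$.

Let $\epsilon=\alpha\eta/(4\sqrt N)$ and $r=r_\pi(\epsilon)$, which is finite by~\eqref{eq:upper_size}.
Fix $g_\circ\in\cg$, take $\omega$ from Lemma~\ref{lemma:weights}, and put
\[
A_z(W)=g_\circ(z)+\omega_z(Z)(Y-g_\circ(Z)).
\]
Under $P\in\cp(\cg)$, its conditional mean is $m(x,z)=g_\circ(z)+\int\omega_z\{g(x,\cdot)-g_\circ\}\,\mrd\pi$, and its conditional variance is at most $4r$.
Because $g(x,\cdot)-g_\circ\in\cd$, we have $|m-g|\leq2\epsilon\leq\eta/2$.
Hence $1-m^2\geq1-|m|\geq\eta/2$.
Let $Q$ be the population with covariate distribution $P^X$ and response curves $m(x,\cdot)$.
Then~\eqref{eq:binary_surrogate}, which does not depend on $P$, is a $c$-surrogate for $Q$ with $c=\max\{1,8r/\eta\}$.

By the chain rule and~\eqref{eq:binary_kl}, the laws of the design's data under $P$ and $Q$ have Kullback--Leibler divergence at most $8N\epsilon^2/\eta\leq\alpha^2/2$.
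By Pinsker's inequality, their total variation distance is at most $\alpha/2$.

The Gaussian kernel is positive definite on $\hs$ \citep{schoenberg1938metric}.
So there is a continuous map $\Phi$ from $\hs$ into the unit sphere of a separable Hilbert space with $\langle\Phi(a),\Phi(b)\rangle=\exp(-\|a-b\|^2/\ell^2)$.
As $2(1-e^{-1})>1.26$, it satisfies
\begin{equation}\label{eq:embedding}
1.26\,L_\ell(a,b)\leq\|\Phi(a)-\Phi(b)\|^2\leq2L_\ell(a,b).
\end{equation}
Let $G$ be the estimator~\eqref{eq:transferred} formed from $\Phi(\hat\theta)$.
By Theorem~\ref{thm:transfer}, for every $\theta\in\hs$,
\[
\e_P\|G-\Phi(\theta)\|^2\leq\e_Q\|\Phi(\hat\theta)-\Phi(\theta)\|^2\leq2\,\e_P[L_\ell(\hat\theta,\theta)]+\alpha .
\]

Put $\tau^2=\alpha/18$.
Let $\tilde\theta$ be the first point of a fixed dense sequence in $\hs$ for which $\|\Phi(\tilde\theta)-G\|\leq\inf_a\|\Phi(a)-G\|+\tau$.
Then
\[
\|\Phi(\tilde\theta)-\Phi(\theta)\|^2\leq(2\|G-\Phi(\theta)\|+\tau)^2\leq4.4\|G-\Phi(\theta)\|^2+11\tau^2 .
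\]
Taking expectations and using~\eqref{eq:embedding},
\[
1.26\,\e_P[L_\ell(\tilde\theta,\theta)]\leq8.8\,\e_P[L_\ell(\hat\theta,\theta)]+(4.4+11/18)\alpha,
\]
which implies~\eqref{eq:risk_transfer}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: lower bounds}\label{proof:lower}

Choose $n$ so that $M^2/n+8/(n\ell^2)\leq0.04$.

\paragraph{Part (a).}
The sample mean has risk at most $1/(N\ell^2)=\alpha$.
Inequality~\eqref{eq:risk_transfer} would then give the trial a risk of at most $11\alpha<0.3$.
It remains to prove the lower bound for the trial.

By hypothesis $r_\pi(4\ell)>64M\ell^2/\eta$.
The set $\cd$ is convex and contains 0, so we may shrink a function that nearly attains the supremum.
This gives $g_0,g_1\in\conv(\cg)$ whose difference $d=g_1-g_0$ satisfies
\begin{equation}\label{eq:least_favorable}
\|d\|_\infty=4\ell\quad\text{and}\quad\|d\|_\pi^2\leq\frac\eta{4M}.
\end{equation}
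Let $z$ be any treatment with $|d(z)|\geq3\ell$.
Let $X$ be uniform on $\{1,\ldots,n\}$, so that the estimand is $\theta=n^{-1}\sum_xg(x,z)$.
For $j=0,1$, define a prior by drawing the $n$ response curves independently from a finitely supported distribution on $\cg$ with mean $g_j$.
By Chebyshev's inequality, $|\theta-g_j(z)|\leq\ell/2$ with prior probability at least $1-4/(n\ell^2)$.

The covariates and treatments have the same joint law under both priors.
Condition on them.
If the covariates are distinct, the outcomes are independent with means $g_j(Z_i)$.
By~\eqref{eq:binary_kl}, Pinsker's inequality, Jensen's inequality and~\eqref{eq:least_favorable}, the two marginal laws of the data have total variation distance at most
\[
\frac{M^2}n+\biggl(\frac1{2\eta}\sum_{i=1}^M\e[d(Z_i)^2]\biggr)^{1/2}\leq\frac{M^2}n+\frac1{\sqrt8}.
\]
Given an estimator $\tilde\theta$, guess the index $j$ for which $g_j(z)$ is nearer to it.
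Under prior $j$ the guess is correct whenever $|\tilde\theta-\theta|<\ell$ and $|\theta-g_j(z)|\leq\ell/2$.
The loss is 1 when $|\tilde\theta-\theta|\geq\ell$.
So the two Bayes risks sum to at least $1-8^{-1/2}-0.04>0.6$, and the worst-case risk is at least $0.3$.

\paragraph{Part (b).}
Index the listed treatments as $z_\sigma$ for $\sigma\in\{-1,1\}^B$.
Choose $g^{(1)},g^{(-1)}\in\cg$ and $z^\circ\in\cz$ with $g^{(1)}(z^\circ)-g^{(-1)}(z^\circ)=\gamma$.
The covariate takes $n$ \emph{main} values, each with probability $1/(2n)$, and $B$ \emph{key} values, each with probability $1/(2B)$.
A population in the submodel is specified by a vector $\sigma$ and by arbitrary curves from $\cg$ at the main values.
The curve at the $b$th key value is $g^{(\sigma_b)}$.
The estimand $\theta$ is the average of $g(x,z_\sigma)$ over the main values.

The adaptive design gives $z^\circ$ to its first batch.
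It estimates $\sigma_b$ by the sign of the sum of $Y-\bar g$ over subjects with the $b$th key value, where $\bar g=\{g^{(1)}(z^\circ)+g^{(-1)}(z^\circ)\}/2$ and ties are broken arbitrarily.
For such a subject, Hoeffding's lemma gives $\e[\exp\{-\gamma\sigma_b(Y-\bar g)/2\}]\leq\exp(-\gamma^2/8)$.
Since $\gamma\leq2$, this is at most $1-\gamma^2/12$.
By Markov's inequality, a union bound and~\eqref{eq:covering},
\[
\Pr(\hat\sigma\neq\sigma)\leq B\Bigl(1-\frac{\gamma^2}{24B}\Bigr)^N\leq\alpha .
\]
The second batch receives $z_{\hat\sigma}$.
The estimator is $2/N$ times the sum of the outcomes of its subjects with main values.
Given $\hat\sigma=\sigma$, this is unbiased with variance at most $2/N$.
The risk is therefore at most $\alpha+2/(N\ell^2)=3\alpha$.

Now take any outcome-free design of size $M$.
The joint law of its covariates, seed and treatments is the same throughout the submodel.
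Let $\pi$ be the average of the laws of its $M$ treatments.
As $r_\pi\geq r_*$, we can again find $g_0$ and $g_1$ satisfying~\eqref{eq:least_favorable}.
By the choice of the list, $|d(z_\sigma)|\geq4\ell-\ell=3\ell$ for some $\sigma$.
Fix this $\sigma$, and put the two priors of part (a) on the curves at the main values.
Outcomes at key values have the same conditional law under both priors, and $\sum_i\e[d(Z_i)^2]=M\|d\|_\pi^2$.
The probability that a main value is repeated is at most $M^2/n$.
The argument of part (a) therefore applies with $z=z_\sigma$, and gives a worst-case risk of at least $0.3$. \qed

\subsection{Proof of Proposition~\ref{prop:examples}: effective dimensions}\label{proof:examples}

\paragraph{Linear curves.}
Here $\cd$ is the ball of radius $2\Delta$ in $(\cf,\|\cdot\|_\infty)$.
The lower bound is Lemma~\ref{lemma:kw}(b).
The upper bound follows from Lemma~\ref{lemma:kw}(a), because $d(z)^2\leq f(z)^\top\Sigma_\pi^{-1}f(z)\|d\|_\pi^2$ for $d\in\cf$.

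\paragraph{Logistic curves.}
Below, $C$ denotes a constant greater than 1 that depends only on $b_0$ and may change between appearances.
Every $d\in\cd$ is analytic and bounded by 2 in the strip where the imaginary part is at most $1/(2b_0)$ in absolute value.
By Bernstein's theorem \citep[Theorem 8.2]{trefethen2013approximation}, there is $\varrho>1$, depending only on $b_0$, such that $d$ is within $\tau_n=C\varrho^{-n}$ of a polynomial of degree $n$ on $[-1,1]$.
Let $\pi$ be the arcsine distribution.
Expansion in Chebyshev polynomials gives $\|p\|_\infty^2\leq(2n+1)\|p\|_\pi^2$ for polynomials $p$ of degree at most $n$.
Hence
\[
\|d\|_\infty\leq\sqrt{2n+1}\,\|d\|_\pi+(\sqrt{2n+1}+1)\tau_n .
\]
The last term is at most $\epsilon/2$ for some $n=O(\log(1/\epsilon))$, and then $r_\pi(\epsilon)\leq4(2n+1)$.

For the lower bound, put $u_0=\tanh(b_0)$ and $t=\tanh(b_0z)\in[-u_0,u_0]$.
If $u=\tanh(a)$, then $\tanh(a+b_0z)-\tanh(b_0z)=(1-t^2)u/(1+ut)$.
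Let $u_j=ju_0/n$ for $j=1,\ldots,n$, and consider the functions
\[
d=(1-t^2)\sum_{j=1}^n\frac{\lambda_ju_j}{1+u_jt}=\frac{(1-t^2)\,p(t)}{\prod_{j=1}^n(1+u_jt)},
\]
where $p$ is a polynomial of degree less than $n$.
They form an $n$-dimensional space, since the poles are distinct.
As $\cd$ is convex and symmetric, $d\in\cd$ whenever $\sum_j|\lambda_j|\leq1$.

On $[-u_0,u_0]$ we have $|p|\leq C^n\|d\|_\infty$.
Expanding in Chebyshev polynomials for that interval shows that the absolute values of the coefficients of $p$ sum to at most $C^n\|d\|_\infty$.
Evaluating $p$ at $-1/u_j$ gives
\[
\lambda_ju_j=\frac{u_j^{n-1}p(-1/u_j)}{\prod_{i\neq j}(u_j-u_i)}.
\]
The numerator is at most $C^n\|d\|_\infty$ in absolute value, since $0<u_j<1$.
The denominator has absolute value $(u_0/n)^{n-1}(j-1)!\,(n-j)!\geq(u_0/(2e))^{n-1}$.
Also $u_j\geq u_0/n$.
Thus $\sum_j|\lambda_j|\leq C^n\|d\|_\infty$, and $\cd$ contains the ball of radius $C^{-n}$ in an $n$-dimensional space.
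Lemma~\ref{lemma:kw}(b) now gives $r_*(\epsilon)\geq n$ whenever $\epsilon<C^{-n}$.

\paragraph{H\"older curves.}
Let $\pi$ be uniform, and let $d\in\cd$ have $\|d\|_\infty=a>\epsilon$.
Then $a\leq2$, and $d$ has H\"older constant 2.
So $|d|\geq a/2$ on a set of volume at least $(a/4)^{p/s}$, which gives $r_\pi(\epsilon)\leq4(4/\epsilon)^{p/s}$.

Conversely, when $2\epsilon\leq1-\eta$, the bumps $z\mapsto\max\{0,2\epsilon-\|z-z_0\|_\infty^s\}$ belong to $\cd$.
There are at least $J=\lfloor(2\epsilon)^{-1/s}/2\rfloor^p$ of them that are positive on disjoint sets.
For any $\pi$, one of those sets has probability at most $1/J$, and so $r_\pi(\epsilon)\geq J$. \qed

\end{document}
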